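# A SQUARE-ROOT THRESHOLD FOR APPROXIMATING THE JOINT SPECTRAL RADIUS OF SIGNED MATRICES WITH INDEPENDENT ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the rows of a nonnegative matrix are chosen independently from given lists, then the joint spectral radius of the resulting set can be computed in polynomial time. We ask how much of this survives for real entries of arbitrary sign. The answer is governed by the number $k\ge 2$ of variants per row, and not by the size of the matrices. We analyze a semidefinite upper bound and show that it exceeds the joint spectral radius by a factor of at most $1+K_G\sqrt{k-1}$, where $K_G$ is Grothendieck's constant, and of at most $(1+o(1))\sqrt k$ as $k\to\infty$. For rational data, these guarantees are achieved in polynomial time up to an arbitrarily small loss. Conversely, for every fixed $k$, approximation within any constant factor below $\sqrt k$ is NP-hard. Hence, unless P = NP, the best polynomial-time factor is asymptotic to $\sqrt k$. The same statements hold for independent columns. For real interval matrices of any size we obtain the factor $2.79$.

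**Key words.** joint spectral radius, independent row uncertainty, semidefinite programming, Grothendieck inequality, hardness of approximation, interval matrices

**AMS subject classifications.** 15A18, 15A60, 68Q17, 90C22, 93D09

## 1. Introduction.

Consider the switching system

$$x_{t+1}=A_tx_t,\qquad A_t\in\mathcal M,$$

where $\mathcal M$ is a bounded set of real $n\times n$ matrices. Its fastest rate of growth is the *joint spectral radius* (JSR)

$$\rho(\mathcal M)=\lim_{t\to\infty}\ \sup_{A_1,\dots,A_t\in\mathcal M}\|A_t\cdots A_1\|^{1/t}.$$

Equivalently, $\rho(\mathcal M)$ is the infimum of the numbers $r$ for which some vector norm is expanded by at most the factor $r$ under every matrix of $\mathcal M$ [18]. In particular, $\mathcal M$ and its convex hull have the same JSR.

The JSR is NP-hard to compute [20], but Blondel and Nesterov [5] found a large tractable class. A set has *independent rows* if it consists of all matrices whose $i$th row belongs to a given set of variants, $i=1,\dots,n$. They proved that, for nonnegative matrices, the JSR of such a set equals the value of a convex program, the joint row radius. It also equals the largest spectral radius of a matrix in the set. This line of work was continued in [16], again for nonnegative matrices.

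The theorem has two hypotheses, independence and nonnegativity, and its conclusion fails without the second. For example, the matrices

$$\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&-2\end{pmatrix}$$

differ in one row only, and all their convex combinations have spectral radius one. Yet their product has spectral radius $(1+\sqrt2)^2$. This raises the question studied here: *what is independence alone worth?*

General methods say little about it. The best ellipsoidal norm approximates the JSR within a factor $\sqrt n$ [1, 6]. The liftings of [4, 17] have guarantees that deteriorate with $n$ or with $|\mathcal M|$, and the hierarchy of [9] requires nonnegativity. Moreover, a set with $k$ variants per row can contain $k^n$ matrices, so these methods do not directly run in polynomial time. For interval uncertainty, the matrix cube theorem [2] gives a tractable test within a constant factor of *quadratic* stability, but it does not compare quadratic stability with true stability. We know of no earlier polynomial-time guarantee for signed sets with independent rows that is independent of $n$.

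In this paper we determine the best such guarantee asymptotically. For real matrices with independent rows and at most $k\ge2$ variants per row, we study a semidefinite bound $\tau(\mathcal M)$ and prove that

$$\rho(\mathcal M)\le\tau(\mathcal M)\le(1+c_k)\,\rho(\mathcal M),$$

where $c_k\le K_G\sqrt{k-1}$ and $\limsup_{k\to\infty}c_k/\sqrt k\le1$. For rational data, the factor $1+c_k+\epsilon$ is achieved in polynomial time. On the other hand, every constant factor below $\sqrt k$ is NP-hard to achieve. So the exponent and the leading constant are both optimal, unless P = NP. We do not determine the exact threshold for any particular $k$.

Several ingredients have precedents. The semidefinite program is a form of the S-procedure [7]. The closest precursors of our analysis are Krivine's extension of Grothendieck's inequality to Banach lattices [12] and the change of density theorem of Johnson and Jones [11]. These contain the mechanism behind the case of two opposite variants per row. The factorization norm in Theorem 1 and the truncation argument in Lemma 3 are classical tools [8]. Lemma 2 is an estimate of Gaussian cotype type (see [19]), for which we need the exact leading constant. The influence of type and cotype on static maximization problems is studied in [3]. Our hardness proof starts from a theorem of Minzer and Zheng [15].

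In section 2 we define the bound and establish its quality. Section 3 deals with its computation, and section 4 shows that the factor is optimal. Section 5 contains two applications. Since transposition preserves the JSR, everything applies to independent columns as well.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $D(x)$ for the diagonal matrix with diagonal $x$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. A *list* is a finite family of vectors in which repetitions are allowed, and linear maps act on lists term by term. We denote by $\mathcal S$ the class of matrices, of any size, whose rows have Euclidean norm at most one. The letter $g$ denotes a standard Gaussian vector. An *approximation within a factor* $\alpha$ of $\rho$ is a number in $[\rho,\alpha\rho]$.

## 2. Quadratic row radius.

It costs nothing to work with the slightly more general sets

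$$\mathcal M=\Big\{A_0+\sum_{i=1}^m b_iq_i^T:\ q_i\in Q_i,\ i=1,\dots,m\Big\},\tag{2.1}$$

where $b_i\in R^n$ and each $Q_i$ is a list of $k\ge2$ vectors in $R^n$ with zero sum. A set with independent rows and at most $k$ variants per row has this form with $m=n$ and $b_i=e_i$. Indeed, we can pad the lists by repetition and move their averages into $A_0$. Note that $A_0\in\mathrm{Conv}(\mathcal M)$.

Put $B=(b_1,\dots,b_m)$ and $C=(A_0,B)$. For $\gamma>0$, consider the following system in symmetric matrices $P,R_1,\dots,R_m$ and a vector $d\in R^m$:

$$P\succ0,\qquad R_i\succ d_i\,qq^T\quad(q\in Q_i),\qquad C^TPC\prec\begin{pmatrix}\gamma^2P-\sum_iR_i&0\\0&D(d)\end{pmatrix}.\tag{2.2}$$

It consists of $mk+2$ linear matrix inequalities, and its solutions remain solutions when $\gamma$ increases. We call the infimum of the values $\gamma$ for which it is feasible the *quadratic row radius* $\tau(\mathcal M)$ of the representation (2.1).

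Let $A=A_0+\sum_i b_iq_i^T$ and $w_i=\langle q_i,x\rangle$. Evaluating the last inequality in (2.2) at $(x,w)$ gives

$$(Ax)^TP(Ax)\le\gamma^2x^TPx-\sum_i\big(x^TR_ix-d_iw_i^2\big)\le\gamma^2x^TPx.\tag{2.3}$$

Therefore $\rho(\mathcal M)\le\tau(\mathcal M)$.

For the opposite estimate we compare two measures of the size of a list $Y$:

$$\phi(Y)=\min\{(\operatorname{tr}R)^{1/2}:\ R\succeq yy^T\text{ for all }y\in Y\},\qquad \omega(Y,x)=\tfrac12\max_{y,y'\in Y}\langle y-y',x\rangle.$$

Note that $\phi(\lambda Y)=|\lambda|\phi(Y)$ and that $\omega(Y,\cdot)$ is a seminorm. We need three lemmas.

**LEMMA 1.** *Let $Q$ be a list in $R^N$, and let $\Xi$ be a matrix with $N$ rows.*

(a) *If $X_q\succeq0$ and $\sum_{q\in Q}X_q=\Xi\Xi^T$, then $\sum_{q\in Q}q^TX_qq\le\phi(\Xi^TQ)^2$.*

(b) *If a random vector $\xi$ satisfies $\mathbb E\,\xi\xi^T=\Xi\Xi^T$, then $\mathbb E\,\omega(Q,\xi)\le\phi(\Xi^TQ)$.*

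*Proof.* The range of $X_q$ lies in that of $\Xi$. Hence $X_q=\Xi F_q\Xi^T$ with $F_q=\Xi^\dagger X_q(\Xi^\dagger)^T\succeq0$, where $\Xi^\dagger$ is the pseudoinverse. Moreover, $\sum_qF_q=\Xi^\dagger\Xi\preceq I$. If $R\succeq\Xi^Tqq^T\Xi$ for all $q\in Q$, then

$$\sum_qq^TX_qq\le\sum_q\operatorname{tr}(RF_q)\le\operatorname{tr}R.$$

This proves (a). For (b), let $q(\xi)$ be the first term of $Q$ that maximizes $|\langle q,\xi\rangle|$, and apply (a) to $X_q=\mathbb E[\xi\xi^T1_{\{q(\xi)=q\}}]$. We obtain $\mathbb E\max_q\langle q,\xi\rangle^2\le\phi(\Xi^TQ)^2$. It remains to note that $\omega(Q,\xi)\le\max_q|\langle q,\xi\rangle|$. □

**LEMMA 2.** *There are numbers $\beta_k=(1+o(1))\sqrt{k/(2\ln k)}$ such that every list $Y$ with $0\in\mathrm{Conv}(Y)$ and $\dim\operatorname{span}Y\le k$ satisfies*

$$\phi(Y)\le\beta_k\,\mathbb E\,\omega(Y,g).$$

*Proof.* Put $r=\max_{y\in Y}\|y\|$ and $w=\mathbb E\,\omega(Y,g)$. By the symmetry of $g$, we have $w=\mathbb E\max_{y}\langle y,g\rangle$. This maximum is nonnegative, because $0\in\mathrm{Conv}(Y)$. Hence $w\ge\mathbb E\max\{0,\langle y,g\rangle\}=\|y\|/\sqrt{2\pi}$ for each $y\in Y$, and so $r\le3w$.

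Let $p=\lceil k/\ln^2k\rceil\ge2$, and let $\mu_p$ be the expected maximum of $p$ independent standard Gaussian variables. Then $\mu_p=(1+o(1))\sqrt{2\ln k}$. Choose $y_1,\dots,y_p\in Y$ successively, so that $y_j$ is farthest from the span of its predecessors. These distances are nonincreasing. Denoting the last one by $\epsilon$, we claim that

$$\epsilon\le\frac w{\mu_p}+\frac r{\sqrt p}.\tag{2.4}$$

We may assume that $\epsilon>0$. The Gram–Schmidt process gives orthonormal vectors $u_1,\dots,u_p$ with $\langle y_j,u_j\rangle\ge\epsilon$. Their average $\bar u$ has norm $p^{-1/2}$. Let $J$ be the index that maximizes $\langle u_j,g\rangle$.

The vector $\mathbb E[g1_{\{J=j\}}]$ lies in the span of $u_1,\dots,u_p$. By symmetry, its $j$th coordinate in this basis is $\mu_p/p$, its other coordinates are equal, and all its coordinates sum to zero. Thus it equals $\frac{\mu_p}{p-1}(u_j-\bar u)$. Consequently,

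$$w\ge\mathbb E\langle y_J,g\rangle=\frac{\mu_p}{p-1}\sum_{j=1}^p\langle y_j,u_j-\bar u\rangle\ge\frac{p\,\mu_p}{p-1}\Big(\epsilon-\frac r{\sqrt p}\Big),$$

which implies (2.4).

Let $\Pi'$ be the orthogonal projector onto the span of $y_1,\dots,y_{p-1}$, and $\Pi''$ the projector onto its orthogonal complement in $\operatorname{span}Y$. Each $y\in Y$ satisfies $\|\Pi'y\|\le r$ and $\|\Pi''y\|\le\epsilon$. Therefore

$$yy^T\preceq\frac{r^2}{\lambda}\Pi'+\frac{\epsilon^2}{1-\lambda}\Pi'',\qquad0<\lambda<1.$$

Taking traces and minimizing over $\lambda$, we get $\phi(Y)\le r\sqrt p+\epsilon\sqrt k$. By (2.4) and $r\le3w$, we can take

$$\beta_k=\frac{\sqrt k}{\mu_p}+3\sqrt p+3\sqrt{k/p}.$$

The last two terms are $o(\sqrt{k/\ln k})$. □

We use Grothendieck's inequality in the following form [8]: for all vectors $v_j\in R^N$ and every $S\in\mathcal S$ with $N$ rows,

$$\sum_j\|S^Tv_j\|\le K_G\max_{\|x\|_\infty\le1}\sum_j|\langle v_j,x\rangle|.\tag{2.5}$$

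Here $K_G<1.783$ [13]. Let $c_k$ be the smallest constant such that

$$\sum_{i=1}^m\phi(S^TQ_i)\le c_k\max_{\|x\|_\infty\le1}\sum_{i=1}^m\omega(Q_i,x)\tag{2.6}$$

for all $m$ and $N$, all zero-sum lists $Q_i$ of $k$ vectors in $R^N$, and all $S\in\mathcal S$ with $N$ rows.

**LEMMA 3.** *We have $c_k\le K_G\sqrt{k-1}$ for all $k\ge2$, and $c_k\le(1+o(1))\sqrt k$ as $k\to\infty$.*

*Proof.* Fix the lists. Denote by $\Omega$ the maximum on the right of (2.6), and by $\Phi$ the supremum of the left-hand side over $S\in\mathcal S$.

If $a_1,\dots,a_k$ are real numbers with zero sum, then

$$a_l^2\le\frac{k-1}k\sum_ja_j^2\quad\text{for each }l,\qquad\quad\sum_ja_j^2\le\frac k4\big(\max_j a_j-\min_j a_j\big)^2.\tag{2.7}$$

The first inequality follows from Cauchy–Schwarz applied to $a_l=-\sum_{j\ne l}a_j$. The second bounds the variance by the mean squared distance to the midpoint of the range.

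By the first inequality, the matrix $\frac{k-1}k\sum_{q\in Q_i}S^Tqq^TS$ is admissible in the definition of $\phi(S^TQ_i)$. Hence there are numbers $\alpha_{iq}\ge0$ with $\sum_q\alpha_{iq}^2=1$ and

$$\phi(S^TQ_i)\le\sqrt{\tfrac{k-1}k}\,\sum_{q\in Q_i}\alpha_{iq}\|S^Tq\|.$$

Sum over $i$ and apply (2.5) to the vectors $\alpha_{iq}q$. The second inequality in (2.7) gives $\sum_q\alpha_{iq}|\langle q,x\rangle|\le\sqrt k\,\omega(Q_i,x)$. Thus $\Phi\le K_G\sqrt{k-1}\,\Omega$.

For the asymptotic bound, take $S\in\mathcal S$ and $t=\sqrt{2\ln k}$. Write $Sg=z+\xi$, where $z$ is obtained by clipping the coordinates of $Sg$ to $[-t,t]$. These coordinates are centered Gaussian variables of variance at most one, so

$$\mathbb E\,\xi_j^2\le\sqrt{\frac2\pi}\int_0^\infty u^2e^{-(u+t)^2/2}\,du\le e^{-t^2/2}=\frac1k.$$

Hence $\mathbb E\,\xi\xi^T=k^{-1}S_1S_1^T$ for some $S_1\in\mathcal S$. By Lemmas 2 and 1(b),

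$$\frac1{\beta_k}\sum_i\phi(S^TQ_i)\le\sum_i\mathbb E\,\omega(Q_i,Sg)\le\mathbb E\sum_i\omega(Q_i,z)+\sum_i\mathbb E\,\omega(Q_i,\xi)\le t\,\Omega+\frac{\Phi}{\sqrt k}.$$

The number $\Phi$ is finite, since $\phi(S^TQ_i)^2\le\sum_q\|q\|_1^2$. Taking the supremum over $S$, we find

$$\big(1-\beta_k/\sqrt k\big)\,\Phi\le t\beta_k\,\Omega.$$

Finally, $\beta_k/\sqrt k\to0$ and $t\beta_k=(1+o(1))\sqrt k$. □

Inequality (2.6) concerns a single linear map on a cube. The next theorem turns it into a statement about arbitrarily long products.

**THEOREM 1.** *Every set of real matrices of the form* (2.1) *satisfies*

$$\rho(\mathcal M)\le\tau(\mathcal M)\le(1+c_k)\,\rho(\mathcal M).$$

*Proof.* The first inequality follows from (2.3). For the second, we assume that (2.2) is infeasible for some $\gamma>0$ and show that $\gamma\le(1+c_k)\rho(\mathcal M)$.

Infeasibility means that a certain linear space of block diagonal matrices misses the positive definite cone. By separation, it is orthogonal to a nonzero positive semidefinite block diagonal matrix. Denote the blocks of this matrix, in the order of (2.2), by

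$$U,\qquad X_{iq}\ \ (q\in Q_i),\qquad Z=\begin{pmatrix}X&*\\ *&W\end{pmatrix}.$$

Equating to zero the coefficients of $P$, $R_i$, and $d_i$, we get

$$CZC^T=\gamma^2X+U,\qquad\sum_{q\in Q_i}X_{iq}=X,\qquad W_{ii}=\sum_{q\in Q_i}q^TX_{iq}q.$$

If $X$ were zero, then $X_{iq}$, $W$, $Z$, and $U$ would all vanish. So $X\ne0$. Factor $Z=\binom\Xi\Theta\binom\Xi\Theta^T$, and let $\theta_i^T$ be the rows of $\Theta$. Put $\Xi_+=A_0\Xi+B\Theta$. By Lemma 1(a),

$$\Xi\ne0,\qquad\Xi_+\Xi_+^T\succeq\gamma^2\,\Xi\Xi^T,\qquad\|\theta_i\|\le\phi(\Xi^TQ_i).\tag{2.8}$$

Fix $r>\rho(\mathcal M)$ and a norm with $\|Ax\|_\circ\le r\|x\|_\circ$ for all $A\in\mathcal M$. For matrices with $n$ rows, define

$$[T]=\max_{\|x\|_\infty\le1}\|Tx\|_\circ,\qquad\nu(V)=\inf\{[T]:\ V=TS,\ S\in\mathcal S\}.$$

The function $\nu$ is finite and positively homogeneous. It has three further properties.

(i) $\nu(V)>0$ for $V\ne0$. Indeed, $\|Sh\|_\infty\le1$ for unit vectors $h$, so $\nu(V)\ge\|Vh\|_\circ$.

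(ii) $\nu(V_1+V_2)\le\nu(V_1)+\nu(V_2)$, because $T_1S_1+T_2S_2=(T_1,T_2)\binom{S_1}{S_2}$.

(iii) If $V_1V_1^T\preceq V_2V_2^T$, then $\nu(V_1)\le\nu(V_2)$. Indeed, $V_1=V_2H$ with $\|H\|\le1$, and $S\in\mathcal S$ implies $SH\in\mathcal S$.

Take any factorization $\Xi=TS$ with $S\in\mathcal S$. Since $A_0\in\mathrm{Conv}(\mathcal M)$, we have $\nu(A_0\Xi)\le[A_0T]\le r[T]$.

Next, $B\Theta=T'S'$, where $T'$ has the columns $\|\theta_i\|b_i$ and $S'\in\mathcal S$ has the rows $\theta_i^T/\|\theta_i\|$ (zero if $\theta_i=0$). There is a vector $f$ in the unit ball of the norm dual to $\|\cdot\|_\circ$ such that

$$[T']=\sum_i|\langle f,b_i\rangle|\,\|\theta_i\|.$$

Consider the zero-sum lists $Q_i'=\langle f,b_i\rangle\,T^TQ_i$. By (2.8) and (2.6),

$$\nu(B\Theta)\le[T']\le\sum_i\phi(S^TQ_i')\le c_k\max_{\|x\|_\infty\le1}\sum_i\omega(Q_i',x).$$

We now use the independence of the choices in (2.1). For $\|x\|_\infty\le1$, it gives

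$$\sum_i\omega(Q_i',x)=\frac12\sum_i\max_{q,q'\in Q_i}\langle f,b_i\rangle\langle q-q',Tx\rangle=\frac12\max_{A,A'\in\mathcal M}\langle f,(A-A')Tx\rangle\le r[T].$$

Therefore, by (2.8), (iii), and (ii),

$$\gamma\,\nu(\Xi)\le\nu(\Xi_+)\le\nu(A_0\Xi)+\nu(B\Theta)\le(1+c_k)\,r\,[T].$$

Taking the infimum over all factorizations and using (i), we obtain $\gamma\le(1+c_k)r$. Now let $r$ decrease to $\rho(\mathcal M)$. □

*Remark.* The asymptotic part of Lemma 3 uses the length of the lists only through the dimension of their spans. Hence the bound $\tau\le(1+o(1))\sqrt k\,\rho$ also holds for zero-sum lists of any finite length that span spaces of dimension at most $k$.

## 3. Polynomial-time computation.

The solutions of (2.2) may be badly conditioned. To obtain a bound on the bit complexity, we enlarge $\mathcal M$ slightly. The following lemma controls the effect on the JSR. It serves only as a tool; for a study of Hölder estimates of the JSR, see [14].

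**LEMMA 4.** *Suppose that $\|A\|\le\Lambda$ for all $A\in\mathcal M$, and let $G>1$. Then*

$$\rho\big(\{A+\Delta:\ A\in\mathcal M,\ \|\Delta\|\le\Lambda G^{-n}\}\big)\le\rho(\mathcal M)+3n^{5/2}\Lambda/G.$$

*Proof.* We use the following observation twice. Suppose that all products of $t\ge0$ matrices from some set have norm at most $Kr^t$. If each factor is perturbed by a matrix of norm at most $\eta$, then expanding the product bounds its norm by $K(r+K\eta)^t$.

Fix $r>\rho(\mathcal M)$ and a norm $\|\cdot\|_\circ$ as in Theorem 1. By John's theorem, after an orthogonal change of coordinates there is a matrix $D=D(s)$, with $s_1\ge\dots\ge s_n>0$, such that $\|Dx\|\le\|x\|_\circ\le\sqrt n\|Dx\|$. Thus products of $t$ matrices $DAD^{-1}$ have norm at most $\sqrt n\,r^t$.

Split the indices into consecutive blocks, cutting wherever $s_j/s_{j+1}>G$. Write $A=A^u+A^l$, with $A^u$ block upper triangular and $A^l$ strictly block lower triangular. The entries of $DA^lD^{-1}$ have modulus at most $\Lambda/G$. Hence products of $t$ matrices $DA^uD^{-1}$ have norm at most $\sqrt n\,r_1^t$, where $r_1=r+n^{3/2}\Lambda/G$.

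Define $D_1=D(s')$ by $s'_n=1$ and $s'_j/s'_{j+1}=\min\{s_j/s_{j+1},G\}$. If $V$ is block upper triangular, then no entry of $D_1VD_1^{-1}$ is larger in modulus than the corresponding entry of $DVD^{-1}$. So products of $t$ matrices $D_1A^uD_1^{-1}$ have norm at most $n^{3/2}r_1^t$. Finally,

$$\|D_1(A^l+\Delta)D_1^{-1}\|\le n\Lambda/G+G^{n-1}\|\Delta\|\le2n\Lambda/G.$$

The JSR of the enlarged set is therefore at most $r_1+2n^{5/2}\Lambda/G$. Let $r$ decrease to $\rho(\mathcal M)$. □

**THEOREM 2.** *Given rational data in* (2.1) *and a rational $\epsilon\in(0,1)$, one can approximate $\rho(\mathcal M)$ within the factor $1+c_k+\epsilon$ in time polynomial in the bit size of the input.*

*Proof.* After rescaling, we may assume that all data are integers. Then $\rho=\rho(\mathcal M)$ is either zero or at least one, because a nonzero integer product has norm at least one. Discard the lists that contain only zeros. Choose an integer $\Lambda\ge1$, of polynomial bit size, that bounds the norms of all $A\in\mathcal M$ and all $q\in Q_i$. Put

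$$\eta=\epsilon/(3k),\qquad G=\lceil3n^3\Lambda/\eta\rceil,\qquad\delta=\Lambda G^{-n}/n.$$

For each pair $(j,l)$, add to (2.1) a term with the vector $e_j$ and the list $(\delta e_l,-\delta e_l,0,\dots,0)$. Call the new set $\mathcal N$, and let $m'$ be its number of terms. Since $\mathcal M\subset\mathrm{Conv}(\mathcal N)$, Lemma 4 and Theorem 1 give

$$\rho\le\tau(\mathcal N)\le(1+c_k)(\rho+\eta).$$

As $1+c_k\le2k$, we have $\tau(\mathcal N)+\eta\le\bar\gamma$, where $\bar\gamma=2k(\Lambda+1)+1$.

Let $\gamma\in[\tau(\mathcal N)+\eta,\bar\gamma]$. Take a solution of (2.2) for $\mathcal N$ at the level $\gamma-\eta/2$, scaled so that the least eigenvalue of $P$ is one. The matrix $\delta e_je_l^T$ is half the difference of two matrices of $\mathcal N$. By (2.3), it follows that $\delta^2P_{jj}x_l^2\le\gamma^2x^TPx$ for all $x$. Choosing for $x$ a unit eigenvector of the least eigenvalue, and for $l$ its largest coordinate in modulus, we get $P_{jj}\le n\gamma^2/\delta^2$.

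Further, (2.2) implies $d_i>0$, $0\prec R_i\prec\gamma^2P$, and $d_i\|q\|^2\le\|R_i\|$ for $q\in Q_i$. Thus all variables are bounded by $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input size.

Now increase each $d_i$ by $\zeta$ and each $R_i$ by $\zeta(1+\Lambda^2)I$, where

$$\zeta=\frac{\eta^2}{4\,(1+m'(1+\Lambda^2))}.$$

At the level $\gamma$, all inequalities in (2.2) then hold with slack at least $\zeta I$. So the solution set contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. The ellipsoid method [10] therefore finds a solution in polynomial time for every such $\gamma$ of polynomial bit size. Any proposed solution can be verified exactly.

Bisection on $[0,\bar\gamma]$ now yields a feasible level $\gamma\le\tau(\mathcal N)+2\eta$, and hence

$$\rho\le\gamma\le(1+c_k)\rho+(2k+2)\eta\le(1+c_k)\rho+\epsilon.$$

If $\gamma<1$, then $\rho=0$, and we output zero. Otherwise $\rho\ge1$, and we output $\gamma$. □

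## 4. Optimality of the factor.

A *projection game* consists of a bipartite graph $(V\cup U,\mathcal E)$, two alphabets $\Sigma_V$ and $\Sigma_U$, and a map $f_e:\Sigma_V\to\Sigma_U$ for each edge $e=(v,u)$. Its value, denoted by val, is the largest fraction of edges with $f_e(b_v)=a_u$ over all labelings $b_v\in\Sigma_V$, $a_u\in\Sigma_U$.

Minzer and Zheng [15, Theorem 1.3] proved the following. For every $\epsilon>0$ and every sufficiently large power $K$ of two, it is NP-hard to distinguish games with $\mathrm{val}\ge1/2$ from games with $\mathrm{val}\le K^{-(1-\epsilon)}$, where both alphabets have at most $K$ elements.

**THEOREM 3.** *Fix an integer $k\ge2$ and a number $1\le\alpha<\sqrt k$. For sets $\mathcal M$ of rational matrices with independent rows and at most $k$ variants per row, it is NP-hard to distinguish between the following cases:*

(i) *some matrix $A\in\mathcal M$ has $\rho(A)>\alpha$;*

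(ii) *$\rho(\mathcal M)<1$.*

*In particular, it is NP-hard to approximate either $\rho(\mathcal M)$ or $\max_{A\in\mathcal M}\rho(A)$ within the factor $\alpha$.*

*Proof.* Take a game as above, with $\Sigma_U\subset\{1,\dots,K\}$. Let $h_1,\dots,h_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix. For a vector $x=(x_u)_{u\in U}$ with $x_u\in R^K$, define the linear forms

$$\hat x_u(a)=\frac1K\langle h_a,x_u\rangle,\qquad\ell_{v,b}(x)=\frac1{|\mathcal E|}\sum_{e=(v,u)\in\mathcal E}\hat x_u(f_e(b)),$$

where the last sum is over the edges at $v$.

If $\|x\|_\infty\le1$, then $\sum_a\hat x_u(a)^2=\|x_u\|^2/K\le1$. We can therefore label each $u$ at random so that every $a\in\Sigma_U$ has probability at least $\hat x_u(a)^2$. For any labels $b_v$, the expected fraction of satisfied edges is at most val. By Cauchy–Schwarz,

$$\sum_v|\ell_{v,b_v}(x)|\le\Big(\frac1{|\mathcal E|}\sum_{e=(v,u)}\hat x_u(f_e(b_v))^2\Big)^{1/2}\le\sqrt{\mathrm{val}}.\tag{4.1}$$

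Conversely, for an optimal labeling $(a_u^*,b_v^*)$, the sign vector $x^*=(h_{a_u^*})_{u\in U}$ satisfies

$$\sum_v\ell_{v,b_v^*}(x^*)=\mathrm{val}.\tag{4.2}$$

We let the switching system choose each label $b_v$ in several steps, with $k$ alternatives per step. Put $L=\lceil\log_kK\rceil$, and fix a surjection $s\mapsto b(s)$ from the words of length $L$ over $\{1,\dots,k\}$ onto $\Sigma_V$. The state consists of $x$ and of scalars $z_{v,s}$, where $v\in V$ and $s$ is a word of length less than $L$. The coordinates are updated independently of each other as follows:

- if $s$ has length $L-1$, then $z_{v,s}$ becomes one of the values $\ell_{v,b(sj)}(x)$, $j=1,\dots,k$;
- if $s$ is shorter, then $z_{v,s}$ becomes one of the values $z_{v,sj}$, $j=1,\dots,k$;
- each coordinate of $x$ becomes one of the two values $\pm\sum_vz_{v,\emptyset}$.

This defines a set $\mathcal M$ with independent rows and at most $k$ variants per row. Its description has polynomial size.

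Along any trajectory, $z_{v,\emptyset}(t+L)=\ell_{v,b_v}(x(t))$ for some labels $b_v$. Hence (4.1) gives

$$\|x(t+L+1)\|_\infty\le\sqrt{\mathrm{val}}\;\|x(t)\|_\infty.$$

For $t\ge L$, every $z_{v,s}(t)$ has the form $\ell_{v,b}(x(t-j))$ with $1\le j\le L$. Thus $\rho(\mathcal M)\le\mathrm{val}^{1/(2L+2)}$.

On the other hand, let $A\in\mathcal M$ be a matrix that follows, for each $v$, a word representing $b_v^*$, and that uses the signs of $x^*$ in the third rule. By (4.2), its trajectory with $x(0)=x^*$ satisfies $x(j(L+1))=\mathrm{val}^j\,x^*$ for all $j$. Therefore

$$\mathrm{val}^{1/(L+1)}\le\rho(A)\le\rho(\mathcal M)\le\mathrm{val}^{1/(2L+2)}.$$

So it is NP-hard to distinguish the case $\max_A\rho(A)\ge2^{-1/(L+1)}$ from the case $\rho(\mathcal M)\le K^{-(1-\epsilon)/(2L+2)}$. Since $k^{L-1}<K\le k^L$, the ratio of these thresholds tends to $k^{(1-\epsilon)/2}$ as $K\to\infty$. Fix $\epsilon$, and then $K$, so that the ratio exceeds $\alpha$. Multiplying $\mathcal M$ by a suitable rational constant gives the cases (i) and (ii). □

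Combining Theorems 2 and 3 with Lemma 3, we obtain the answer to our question.

**COROLLARY 1.** *Let $\alpha_k$ be the infimum of the factors within which the JSR can be approximated in polynomial time, for rational sets with independent rows and at most $k\ge2$ variants per row. If $\mathrm P\ne\mathrm{NP}$, then*

$$\sqrt k\le\alpha_k\le1+K_G\sqrt{k-1}\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\alpha_k}{\sqrt k}=1.$$

For ellipsoidal norms, the barrier $\sqrt k$ requires no complexity assumption.

*Example.* Use the three update rules above with $x\in R^K$, $K=k^L$, and a single vertex $v$, replacing the forms $\ell_{v,b}$ by the $K$ coordinates of $x$. Every row is then a signed coordinate vector, so $\rho(\mathcal M)\le1$.

In $L+1$ steps, the system can send $(x,0)$ to $(x_j\sigma,0)$, for any index $j$ and any $\sigma\in\{\pm1\}^K$. In particular, $\rho(\mathcal M)=1$. Suppose that an ellipsoidal norm is expanded by at most $\gamma$ per step, and let $P$ be its matrix on the subspace $z=0$. Taking $x=e_j$ gives $\sigma^TP\sigma\le\gamma^{2L+2}P_{jj}$. Averaging over $\sigma$ and then over $j$, we get $K\le\gamma^{2L+2}$. Thus $\gamma\ge k^{L/(2L+2)}$, which tends to $\sqrt k$ as $L\to\infty$.

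Together with Theorem 1, this shows that on our class the worst-case quality of ellipsoidal norms is $(1+o(1))\sqrt k$, in place of the general bound $\sqrt n$ of [1, 6].

## 5. Applications.

We mention two cases in which $k=2$.

**5.1. Boolean choice of columns.** For square matrices $A$ and $B$, consider

$$\mathcal M=\{AD(x)+BD(\mathbf 1-x):\ x\in\{0,1\}^n\},$$

where $\mathbf 1$ is the vector of ones. If $A$ and $B$ are nonnegative, then the JSR and the largest spectral radius in $\mathcal M$ coincide and can be found by convex optimization [5].

For rational matrices of arbitrary signs, Theorem 3 shows that both quantities are NP-hard to approximate within any constant factor below $\sqrt2$. Nevertheless, Theorem 2 approximates the JSR of these $2^n$ matrices within the factor $2.79$ in polynomial time. If the number of variants per column is unrestricted, then no constant factor is achievable in polynomial time, unless P = NP.

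**5.2. Interval matrices.** Let $\mathcal I$ consist of all real matrices $A$ with $|A_{jl}-(A_0)_{jl}|\le r_{jl}$ for all $j$ and $l$. A row of $\mathcal I$ can have $2^n$ extreme variants. However, $\mathcal I$ is the convex hull of a set (2.1) with $k=2$ and one term $\pm r_{jl}e_je_l^T$ for each entry. Hence, for rational data, $\rho(\mathcal I)$ can be approximated within the factor $2.79$ in polynomial time. Moreover, in every dimension, the condition $\rho(\mathcal I)<1/(1+K_G)$ guarantees a common quadratic Lyapunov function, which is given by a solution of (2.2) with $\gamma<1$.
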